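# The Quadratic Shortest Path Problem: Classifying Cost Matrices by Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the approximability of the Quadratic Shortest Path Problem (QSPP) depends on its cost matrix. We treat every class of symmetric non-negative matrices that is closed under deleting, duplicating and rescaling arcs and under limits, with entries given to a finite relative precision. Each such class lies on one of four levels. If it contains all matching matrices, the problem cannot be approximated. Otherwise it has an O(n)-approximation, where n is the number of nodes. A constant factor is then possible exactly when the class also omits some identity matrix. In that case there is a quasi-polynomial approximation scheme, and a polynomial one exactly when the class does not realize all 0–1 patterns with a fixed margin. The last lower bound assumes the Exponential Time Hypothesis, and the others assume P ≠ NP. The main tool is a structure theorem: if one matching matrix is omitted, then polynomially many rank-one upper bounds on the cost matrix are as good as all others, up to a constant factor. The O(n) and constant-factor algorithms extend to every binary problem with a linear optimization oracle. We also determine when a constant factor is possible for copositive matrices, which may have negative entries.

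*Keywords:* Shortest path problem, Quadratic 0–1 optimization, Approximation algorithms, Classification theorem.

## 1. Introduction

The Quadratic Shortest Path Problem (QSPP) asks for an $s$–$t$ path in a directed graph whose incidence vector $x$ minimizes $x^\top Qx+c^\top x$, where $Q$ and $c$ are non-negative. Rostami et al. [19] proved that no approximation factor can be guaranteed unless P = NP, because $Q$ can forbid pairs of arcs. For positive semidefinite $Q$, they gave an $n$-approximation and proved APX-hardness.

These results do not tell us which property of $Q$ decides approximability. Convexity is one possible assumption, and low rank and the triangle inequality are others. In this paper we handle all assumptions that survive deleting, duplicating and rescaling arcs and taking limits. It turns out that forbidden pairs are the only obstacle to approximation. There is exactly one further obstacle to a constant factor, and one more to an approximation scheme.

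### 1.1. Applications and Related Work

In mean-variance route planning [21], $Q$ is a covariance matrix. Rescaling an arc changes its standard deviation but not its correlations, and subdividing an arc duplicates its row and column. These are the operations under which our classes are closed.

Hu and Sotirov [13] solve several special cases exactly, including the case where $Q+\mathrm{Diag}(c)$ has rank one. Approximation schemes are known for products and other suitable functions of a fixed number of non-negative linear costs [12, 17]. For the convex QSPP, the work of Makarychev, Ovsiankin and Tani [16, Theorem 1.2 and Remark 1.6] gives an $O(\log n)$-approximation in quasi-polynomial time. Carlson, Makarychev and Mosenzon [7] rule out a constant factor. Each of these results concerns one particular class. Classifications of all classes are known for Boolean constraint satisfaction [14], but we know of no such classification for the cost matrices of the QSPP.

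Several of our tools have a history. A graph without a large induced matching has polynomially many maximal independent sets [6, 10], and our structure theorem is a weighted counterpart of this fact. Its proof passes from a fractional cover to a small cover, following the pattern of Alon and Kleitman [3]. The minimal upper bounds that it uses are multiplicative analogues of points in a tight span [9]. Our approximation schemes use the exhaustive sampling method developed for dense instances [4, 5].

### 1.2. Main Contributions

Our main result is the classification in Table 1, stated precisely in Theorem 2.1. Here $M_k$ is the adjacency matrix of $k$ disjoint edges and $I_k$ is the identity matrix. Roughly, a class is shattering if it realizes every 0–1 pattern with a fixed margin.

| Closed class | Algorithm | Lower bound | Example |
|---|---|---|---|
| contains all $M_k$ | none | not approximable* | all non-negative matrices |
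| omits some $M_k$, contains all $I_k$ | factor $O(n)$ | no constant factor* | convex costs |
| omits some $M_k$ and $I_k$, shattering | constant factor, quasi-polynomial scheme | no PTAS† | distances in a metric |
| omits some $M_k$ and $I_k$, not shattering | PTAS | | distances in a planar graph |

Table 1: The four levels. Entries marked * assume P ≠ NP, and † assumes the Exponential Time Hypothesis (ETH). Constants and exponents depend on the class.

The bound $O(n)$ cannot be improved to $n^{1-\epsilon}$ for the second level as a whole unless P = NP, although individual classes may do better.

The first two lower bounds in the table follow directly from [19] and [7]. The new content is the third lower bound and, above all, the algorithms, which show that nothing else can go wrong. They replace $Q$ by a rank-one matrix built from its diagonal and a constant number of its rows.

We prove two extensions. For binary problems given by a linear optimization oracle, whose solutions have at most $L$ elements, the best deterministic factor is always $\Theta(1)$, $\Theta(L)$ or infinite. For negative quadratic costs, which [19] proposes for future research, we characterize the closed classes of copositive matrices that admit a constant factor.

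## 2. Problem Formulation

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs that contains an $s$–$t$ path. Parallel arcs are allowed. Given $c\ge 0$ and a symmetric matrix $Q=(q_{ab})_{a,b\in A}\ge0$, the problem is

$$\text{QSPP:}\qquad OPT=\min\{f(x)=x^\top Qx+c^\top x:\ x\text{ is the incidence vector of an } s\text{–}t\text{ path}\}.$$

A matrix $Q'$ is *derived* from $Q$ if

$$q'_{ij}=\lambda_i\lambda_j\,q_{\varphi(i)\varphi(j)}\tag{1}$$

for some numbers $\lambda_i\ge 0$ and some map $\varphi$ between the index sets, not necessarily injective. We call $\varphi(i)$ the *type* and $\lambda_i$ the *multiplier* of $i$.

A *closed class* $\mathcal C$ is a non-empty set of symmetric non-negative real matrices that contains all matrices derived from its members and all limits of members of a fixed order. Any family of matrices generates a closed class, namely the limits of its derived matrices.

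Let $M_k$ be the block diagonal matrix with $k$ blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The class $\mathcal C$ *omits matchings* if $M_k\notin\mathcal C$ for some $k$, and *omits identities* if $I_k\notin\mathcal C$ for some $k$. Both conditions persist when $k$ is increased.

A matrix is *normalized* if its entries lie in $[0,1]$. The class $\mathcal C$ is *shattering* if there are $0\le\alpha<\beta\le1$ with the following property. For every 0–1 matrix $B$ there are a normalized $W\in\mathcal C$ and indices $a_i,b_j$ such that

$$W_{a_ib_j}\le\alpha\ \text{ if }B_{ij}=0,\qquad W_{a_ib_j}\ge\beta\ \text{ if }B_{ij}=1.$$

Members of $\mathcal C$ may be irrational, so inputs have to be rounded. Let $\mathcal C^\eta$ consist of the symmetric matrices that agree entrywise with a member of $\mathcal C$ up to a factor $1+\eta$. We say that QSPP($\mathcal C$) *can be approximated within a factor $r$* if, for some $\eta>0$, a polynomial-time algorithm achieves this factor on all rational instances with $Q\in\mathcal C^\eta$. The graph and $c$ are unrestricted. The problem *has a PTAS* if this holds for every $r>1$. Quasi-polynomial schemes are defined in the same way.

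In particular, our algorithms apply to all rational members of $\mathcal C$. Rounding matters for the lower bounds only in Theorems 3.3 and 6.6, and only if the finitely many constants in those reductions are irrational.

The set $\mathcal C^\eta$ is again a closed class. Every symmetric non-negative matrix with the support of $M_k$ or $I_k$ can be rescaled to that matrix. Hence $\mathcal C^\eta$ omits matchings or identities whenever $\mathcal C$ does.

**Theorem 2.1.** *Let $\mathcal C$ be a closed class.*

*(a) If $\mathcal C$ contains all $M_k$, then QSPP($\mathcal C$) cannot be approximated within any factor unless P = NP.*

*(b) If $\mathcal C$ omits matchings, then QSPP($\mathcal C$) can be approximated within $O(n)$. If it also contains all $I_k$, no constant factor is possible unless P = NP.*

*(c) If $\mathcal C$ omits matchings and identities, then QSPP($\mathcal C$) can be approximated within a constant factor and has a quasi-polynomial approximation scheme. If it is also shattering, there is no PTAS unless ETH fails.*

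*(d) If $\mathcal C$ omits matchings and identities and is not shattering, then QSPP($\mathcal C$) has a PTAS.*

Section 3 proves the lower bounds, all on series-parallel graphs. Sections 4 and 5 give the algorithms.

## 3. Complexity Results

### 3.1. Matchings and Identities

The first result restates known hardness results in our language.

**Theorem 3.1.** *Assume P ≠ NP. If $\mathcal C$ contains all $M_k$, then QSPP($\mathcal C$) cannot be approximated. If it contains all $I_k$, then it cannot be approximated within a constant factor.*

*Proof.* The first part is the forbidden pairs argument of [19], with the pairs made disjoint. Given a 3SAT formula, build a chain with one stage per clause and one parallel route per literal of that clause. For every two complementary occurrences of literals, insert a new arc into each of their routes and give these two arcs interaction cost 1. All other costs are zero. The matrix is derived from some $M_k$, and $OPT=0$ exactly when the formula is satisfiable.

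For the second part, consider the problem of minimizing $\|\sum_{a\in P}v_a\|_2$ over $s$–$t$ paths $P$, where the vectors $v_a\in\mathbb Q^k_{\ge0}$ and $k$ are part of the input. By [7, Theorem 1.2], it has no constant-factor approximation on series-parallel graphs. Replace each arc $a$ by $k$ arcs in series, where the $j$-th has type $j$ in $I_k$ and multiplier $v_a(j)$. The quadratic cost of a path is now its squared norm. □

### 3.2. Shattering Classes

We first turn shattering into an explicit family of matrices. For $\theta\in[0,1]^6$ and a 0–1 matrix $B$, let $T_\theta(B)$ be the symmetric matrix with one index for each row and each column of $B$, and the following entries:

- between row indices, $\theta_1$ on the diagonal and $\theta_2$ elsewhere;
- between column indices, $\theta_3$ on the diagonal and $\theta_4$ elsewhere;
- between row $i$ and column $j$, $\theta_5$ if $B_{ij}=0$ and $\theta_6$ if $B_{ij}=1$.

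We use the Ramsey theorem of Nešetřil and Rödl [18] for linearly ordered graphs in which some vertices are marked. For any two such structures $F,H$ and any finite number of colours, there is a structure $H'$ with the following property. Whenever the induced copies of $F$ in $H'$ are coloured, some induced copy of $H$ has all its copies of $F$ in one colour.

**Lemma 3.2.** *If $\mathcal C$ is shattering, there is $\theta\in[0,1]^6$ with $\theta_5<\theta_6$ such that $T_\theta(B)\in\mathcal C$ for every $B$.*

*Proof.* For $N\ge2$, let $B_N$ contain every $N\times N$ 0–1 matrix as a submatrix. Let $H$ be its bipartite graph, with the row vertices marked and placed first. The substructures of $H$ with one or two vertices have six isomorphism types, one for each coordinate of $\theta$. Apply the Ramsey theorem once for each type, with $N+1$ colours, and let $H'$ be the final structure.

Apply the shattering property to the adjacency matrix between the marked and unmarked vertices of $H'$. By (1), we obtain a normalized $W\in\mathcal C$ indexed by the vertices of $H'$. Colour each vertex $u$ by $\lfloor NW_{uu}\rfloor$ and each pair $u,v$ by $\lfloor NW_{uv}\rfloor$. On some copy of $H$, the colour depends only on the isomorphism type.

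Thus $\mathcal C$ contains a matrix within entrywise distance $1/N$ of $T_{\theta^N}(B_N)$, for some $\theta^N\in[0,1]^6$ with $\theta^N_5\le\alpha$ and $\theta^N_6\ge\beta$. Let $\theta$ be a limit point of the vectors $\theta^N$. Every $B$ is a submatrix of $B_N$ for all large $N$, so closedness gives $T_\theta(B)\in\mathcal C$. □

**Theorem 3.3.** *If $\mathcal C$ is shattering, then QSPP($\mathcal C$) has no PTAS unless ETH fails.*

In a *free game*, two players receive independent uniform questions from sets $X$ and $Y$. Each answers without seeing the other's question, and a given table accepts or rejects. The value is the largest acceptance probability. Aaronson, Impagliazzo and Moshkovitz [1, Theorem 6 and Section 3.1] show that, under ETH, there is a constant $\epsilon_0>0$ such that value 1 cannot be distinguished from value at most $1-\epsilon_0$ in polynomial time.

*Proof.* Index the rows of $B$ by the question–answer pairs of the first player and the columns by those of the second. An entry is 1 if the table rejects. Build a chain with one stage per question and one parallel arc per answer. Set $c=0$ and derive $Q$ from $T_\theta(B)$, with multipliers $1/|X|$ for the first player and $1/|Y|$ for the second.

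Paths correspond to pairs of strategies. A path with rejection probability $\pi$ costs $K+2(\theta_6-\theta_5)\pi$, where $K\le4$ is known and independent of the path. A factor $1+\epsilon$ with $4\epsilon<2(\theta_6-\theta_5)\epsilon_0$ therefore distinguishes the two cases.

If $\theta$ is irrational, replace it by a fixed rational vector in $[0,1]^6$ within the precision $\eta$ that the algorithm tolerates. Rounding $\theta_5$ down and $\theta_6$ up preserves the gap. □

### 3.3. The Linear Factor

Let $\mathcal D$ be the closed class defined by $q_{ab}^2\le q_{aa}q_{bb}$ for all $a,b$. It omits $M_1$, and the proof of the $n$-approximation in [19] applies to it.

**Theorem 3.4.** *For every $\epsilon\in(0,1)$, QSPP($\mathcal D$) cannot be approximated within $n^{1-\epsilon}$ unless P = NP.*

*Proof.* Let $H$ be a graph on $N$ vertices with independence number $L$, which we guess. Build a chain of $L$ stages, each with one parallel arc per vertex of $H$. Set $c=0$. Let $q_{ab}=1$ if the vertices of $a$ and $b$ are equal or adjacent, and $q_{ab}=0$ otherwise. Then $Q\in\mathcal D$, $n=L+1$ and $OPT=L$.

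On a path of cost $rL$, an arc interacts with $r-1$ other arcs on average. The greedy proof of Turán's theorem finds at least $L/r$ arcs without mutual interactions, and these give an independent set in $H$. We would thus approximate the independence number within $(N+1)^{1-\epsilon}$, which is NP-hard [22]. □

## 4. Effective Computation of Rank-One Upper Bounds

A *majorant* of $Q$ is a vector $w\ge0$ with $q_{ab}\le w_aw_b$ for all $a,b$. It gives the bound

$$x^\top Qx\le(w^\top x)^2\qquad\text{for all }x\ge0.\tag{2}$$

Different paths may need very different majorants. We show that a polynomial list suffices when matchings are omitted, and then bound the loss in (2).

Throughout this section, $\mathcal C$ omits matchings. There are then $k\ge2$ and a rational $\delta\in(0,1)$ such that:

> (P) No member of $\mathcal C$ of order $2k$ has entries at least 1 where $M_k$ has ones, and entries at most $\delta$ elsewhere.

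Indeed, lowering multipliers would bring such a member within distance $\delta$ of $M_k$. If this were possible for every $\delta$, then $M_k$ would belong to $\mathcal C$. We fix $k$ and $\delta$ and put $\gamma=\delta^5$.

### 4.1. A Small Dominating Set

**Lemma 4.1.** *Let $W\in\mathcal C$ be normalized, with an entry 1 in every row. There is a set $Z$ of at most $k^3+2k$ indices such that every index $a$ satisfies $W_{aa}>\gamma$ or $W_{az}>\gamma$ for some $z\in Z$.*

*Proof.* Let $X_0=\{a:W_{aa}\le\gamma\}$. Choose a maximal collection of pairs $(a_i,b_i)$ from $X_0$ such that $W_{a_ib_i}>\delta^4$ and all entries between different pairs are at most $\gamma$. By (P), applied with multipliers $\delta^{-2}$, there are fewer than $k$ pairs. Let $Z_1$ be their union and set

$$X=\{a\in X_0:\ W_{az}\le\gamma\text{ for all }z\in Z_1\}.$$

Indices outside $X$ already satisfy the claim, so assume $X\ne\emptyset$. By maximality, $W_{aa'}\le\delta^4$ for all $a,a'\in X$.

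For $\tau\in\{1,\delta\}$, there are no $a_1,\dots,a_k\in X$ and indices $b_1,\dots,b_k$ with

$$W_{a_ib_i}\ge\tau\ \text{ for all }i,\qquad W_{a_ib_j}\le\delta\tau\ \text{ for all }i\ne j.\tag{3}$$

To see this, give the $a_i$ multiplier $1/(\tau\sqrt\delta)$ and the $b_i$ multiplier $\sqrt\delta$. Entries among the $a_i$ become at most $\delta^3/\tau^2\le\delta$, and entries among the $b_i$ become at most $\delta$. Entries between the two groups are divided by $\tau$. This contradicts (P).

Next we cover $X$ fractionally. For each $a$, choose $b(a)$ with $W_{a,b(a)}=1$. Let $\pi$ be any distribution on $X$, and draw $a_1,\dots,a_k$ independently from it. Since (3) is impossible for $\tau=1$, we always have $W_{a_i,b(a_j)}>\delta$ for some $i\neq j$. By symmetry, $W_{a_1,b(a_2)}>\delta$ has probability at least $1/k^2$. Hence some index $b$ satisfies $\pi\{a:W_{ab}>\delta\}\ge1/k^2$. As $\pi$ was arbitrary, the minimax theorem gives a distribution $\mu$ on the indices with

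$$\mu\{b:W_{ab}>\delta\}\ge1/k^2\qquad\text{for all }a\in X.\tag{4}$$

Finally, let $h=k^3$ and draw $b_0,\dots,b_h$ independently from $\mu$. Call position $i$ *special* if some $a\in X$ has $W_{ab_i}>\delta$ and $W_{ab_j}\le\delta^2$ for all $j\ne i$. Since (3) is impossible for $\tau=\delta$, fewer than $k$ positions are special. By symmetry, position 0 is special with probability at most $(k-1)/(h+1)<1/k^2$.

Suppose that for every choice of $b_1,\dots,b_h$, some $a\in X$ had $W_{ab_j}\le\delta^2$ for all $j\ge1$. By (4), position 0 would then be special with probability at least $1/k^2$, a contradiction. So for some choice, every $a\in X$ has $W_{ab_j}>\delta^2>\gamma$ for some $j\ge1$. Take $Z=Z_1\cup\{b_1,\dots,b_h\}$. □

### 4.2. A Polynomial List of Majorants

**Theorem 4.2.** *Let $Q\in\mathcal C$ be an integer matrix and let $U\ge1$ be a power of two. In time polynomial in the size of $Q$ and in $\log U$, one can compute a list $\mathcal L$ of majorants with the following property. For every majorant $u$ with entries at most $U$, some $w\in\mathcal L$ satisfies $w\le(2/\gamma)u$.*

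*Proof.* Enumerate all sets $Z$ of at most $k^3+2k$ indices and all choices of powers of two $\hat v_z\in[1/U,U]$ for $z\in Z$. For each choice, form the vector

$$w_a=\frac2\gamma\max\Big\{\lfloor\sqrt{q_{aa}}\rfloor,\ \max_{z\in Z}\frac{q_{az}}{\hat v_z}\Big\},\tag{5}$$

and put it in $\mathcal L$ if it is a majorant. This takes polynomial time.

Given $u$, lower its coordinates one after another as far as possible while keeping a majorant. Call the result $v$. If row $a$ of $Q$ is zero, then $v_a=0$, and (5) gives $w_a=0$. Otherwise $v_a\ge1/U$, since $Q$ is integral, and $q_{ab}=v_av_b>0$ for some $b$.

On the non-zero rows, the matrix $W_{ab}=q_{ab}/(v_av_b)$ therefore satisfies the assumptions of Lemma 4.1. Take its set $Z$, and let $\hat v_z$ be the power of two in $[v_z,2v_z)$.

Every term of the maximum in (5) is at most $v_a$. If $W_{aa}>\gamma$, then $\lfloor\sqrt{q_{aa}}\rfloor\ge\sqrt{q_{aa}}/2\ge\gamma v_a/2$. If $W_{az}>\gamma$ for some $z\in Z$, then $q_{az}/\hat v_z\ge\gamma v_a/2$. Hence $v\le w\le(2/\gamma)v\le(2/\gamma)u$. The first inequality shows that $w$ is a majorant, so $w\in\mathcal L$. □

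### 4.3. The Quality of the Bound

For a set $S$ of indices, write $u(S)=\sum_{a\in S}u_a$ and let $Q[S]$ be the principal submatrix on $S$.

**Lemma 4.3.** *Let $Q\in\mathcal C$, and let $x$ be the incidence vector of a set $S$ with $|S|\le L$. Then $Q[S]$ has a majorant $u$ with*

$$u(S)^2\le\rho\,x^\top Qx$$

*for $\rho=L$. If $\mathcal C$ also omits identities, this holds for a constant $\rho\geq1$ depending only on $\mathcal C$.*

*Proof.* For the first claim, take $u_a=\sqrt{(Qx)_a}$. Each entry of $Q[S]$ is at most the sum of its row and at most the sum of its column, so $u$ is a majorant. The Cauchy–Schwarz inequality gives $u(S)^2\le|S|\,x^\top Qx$.

For the second claim, choose $r$ with $M_r,I_r\notin\mathcal C$. There is $\delta'>0$ with the following property. In a normalized $W\in\mathcal C$, any $2r$ pairs $(a_i,b_i)$ with $W_{a_ib_i}=1$ have an entry larger than $\delta'$ between two different pairs. Here repeated indices are allowed.

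Indeed, otherwise a limit gives a block diagonal member of $\mathcal C$ with $2r$ blocks of order two, each with off-diagonal entry 1. Either $r$ blocks have zero diagonal, or $r$ blocks have a positive diagonal entry. So $M_r$ or $I_r$ is derived from this member, a contradiction.

Set $u_a=0$ on the zero rows of $Q[S]$ and remove them from $S$. We may assume that $S$ remains non-empty. Let $u$ be a majorant of $Q[S]$ that minimizes $u(S)$. It exists by compactness and is positive. Put

$$W_{ab}=\frac{q_{ab}}{u_au_b},\qquad p_a=\frac{u_a}{u(S)}.$$

In the variables $y_a=\log u_a$, we have minimized $\sum_a e^{y_a}$ subject to the linear constraints $y_a+y_b\ge\log q_{ab}$ for $q_{ab}>0$. The Karush–Kuhn–Tucker conditions give numbers $\pi_{ab}\ge0$, positive only if $W_{ab}=1$, with $u_a=\sum_b(\pi_{ab}+\pi_{ba})$. Thus $(\pi_{ab}+\pi_{ba})/u(S)$ is a distribution on pairs with $W_{ab}=1$, and both its marginals equal $p$.

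Draw $2r$ pairs independently from this distribution. There are $4\binom{2r}{2}<8r^2$ entries between different pairs, each with expectation $p^\top Wp$. One of them always exceeds $\delta'$. Therefore

$$\frac{x^\top Qx}{u(S)^2}=p^\top Wp\ge\frac{\delta'}{8r^2}.\qquad\square$$

**Corollary 4.4.** *Let $Q\in\mathcal C$ be an integer matrix, and let $\rho\ge1$ be as in Lemma 4.3. One can compute in polynomial time a list $\mathcal L$ of majorants such that, for every binary $x$ with at most $L$ ones, some $w\in\mathcal L$ satisfies*

$$w^\top x\le\frac2\gamma\sqrt{\rho\,x^\top Qx}+\frac14.$$

*Proof.* Let $Q$ have order $m$ and entries at most $H$, where $H\ge1$. Take $u$ from Lemma 4.3. Add $\gamma/(8m)$ to each coordinate in $S$, and set each coordinate outside $S$ to $8mH/\gamma$. The result is a majorant of $Q$ with entries at most $8\rho mH/\gamma$. This bound does not depend on $x$, so Theorem 4.2 applies with the next power of two as $U$. □

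## 5. The Approximation Algorithms

We multiply $Q$ and $c$ by a common denominator to make them integral. We apply Section 4 to the closed class $\mathcal C^1$, with $L=n$. The constants $\gamma$ and $\rho$ are then valid for every precision $\eta\le1$. Let $x^*$ be an optimal solution.

### 5.1. Reduction to Linear Shortest Path Problems

**Theorem 5.1.** *If $\mathcal C$ omits matchings, then QSPP($\mathcal C$) can be approximated within $O(n)$. If it also omits identities, then it can be approximated within a constant factor.*

*Proof.* For every $w\in\mathcal L$ and every power of two $R\ge1/4$ with polynomially bounded exponent, compute a shortest path for the linear costs $Rw+c$. Return the path with the smallest value of $f$.

For the analysis, let $w$ be the majorant that Corollary 4.4 provides for $x^*$. Let $R$ be the least power of two with $R\ge(2/\gamma)\sqrt{\rho\,OPT}+1/4$. Its exponent is polynomially bounded. We have $w^\top x^*\le R$ and $c^\top x^*\le R^2$, so the computed path $x$ satisfies $Rw^\top x+c^\top x\le2R^2$. In particular, $w^\top x\le2R$. By (2),

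$$f(x)\le(w^\top x)^2+c^\top x\le2(Rw^\top x+c^\top x)\le4R^2.$$

If $OPT=0$, then $R=1/4$, and integrality gives $f(x)=0$. Otherwise $OPT\ge1$, and

$$w^\top x^*\le R,\qquad R^2\le C\cdot OPT,\qquad\text{where }C=25\rho/\gamma^2.\tag{6}$$

The approximation factor is thus at most $4C$. □

### 5.2. The Approximation Schemes

When $C$ is constant, (6) shows that an additive error of a small multiple of $R^2$ is a small relative error. This allows us to use sampling, even if the entries of $Q$ have very different magnitudes.

We need the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [2]. A family of $[0,1]$-valued functions on a finite set *$\xi$-shatters* a subset $D$ if there are thresholds $\tau_b$, $b\in D$, with this property: for every $D'\subseteq D$, some function is at least $\tau_b+\xi$ at each $b\in D'$ and at most $\tau_b-\xi$ at each $b\in D\setminus D'$. For every $\eta>0$ there is $\xi>0$ such that the following holds. If no set larger than $d$ is $\xi$-shattered, then every distribution has a sample on which the average of each function is within $\eta$ of its expectation. The sample size depends only on $d$ and $\eta$.

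**Theorem 5.2.** *Let $\mathcal C$ omit matchings and identities, and let $\epsilon\in(0,1)$. Then QSPP($\mathcal C$) has a $(1+\epsilon)$-approximation in time $N^{O(\epsilon^{-2}\log N)}$, where $N$ is the input size. If $\mathcal C$ is also not shattering, then QSPP($\mathcal C$) has a PTAS.*

*Proof.* Theorem 5.1 handles $OPT=0$. Otherwise, guess $w$ and $R$ satisfying (6), and set $\sigma=1/\lceil4C/\epsilon\rceil$. All guesses are made by enumeration, and the best path found is returned.

*Step 1: Estimating the interactions.* Let $W_{ab}=q_{ab}/(w_aw_b)$, with $W_{ab}=0$ if $w_aw_b=0$. Add a dummy index with a zero row. Let $p$ give probability $w_bx^*_b/R$ to each arc $b$ and the remaining probability to the dummy. Then

$$(Qx^*)_a=Rw_a\,\mathbb E_{b\sim p}[W_{ab}].$$

By Hoeffding's inequality and a union bound, some sample $b_1,\dots,b_h$ with $h=\lceil\sigma^{-2}\ln(2m)\rceil$ estimates all these expectations within $\sigma$. Guess it, and set $\ell_a=(Rw_a/h)\sum_jW_{ab_j}$. Then

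$$|\ell_a-(Qx^*)_a|\le\sigma Rw_a\qquad\text{for all }a\in A.\tag{7}$$

*Step 2: Splitting the path.* Follow the optimal path and record its accumulated $w$-weight. Mark each arc on which this weight, divided by $\sigma R$ and rounded down, increases. There are $r\le1/\sigma$ marked arcs. They leave $r+1$ subpaths, possibly empty, each of weight less than $\sigma R$. Guess the marked arcs in order, and let $g$ be their incidence vector. This fixes the endpoints of all subpaths.

For subpath $i$, build an acyclic network on triples $(v,j,l)$ with $v\in V$ and $j,l\in\{0,\dots,n\}$. Each arc $a=(v,v')$ gives arcs

$$(v,j,l)\to\big(v',\ j+1,\ l+\lfloor nw_a/(\sigma R)\rfloor\big)$$

whenever the head exists. The source is the first node of the subpath with $j=l=0$, and the sinks are all copies of its last node. The optimal subpath lifts to this network. Conversely, every source–sink path projects to a walk in $G$ of $w$-weight at most $2\sigma R$.

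*Step 3: Solving a linear program.* Let $y^i\in\mathbb R^A$ range over the projections of unit flows in network $i$, and solve

$$\min\ (\ell+c)^\top y\quad\text{s.t.}\quad y=g+\sum_iy^i,\qquad Qy\le\ell+\sigma Rw,\qquad w^\top y\le R.$$

By (6) and (7), $x^*$ is feasible. An optimal solution $y$ therefore satisfies

$$f(y)\le(\ell+c)^\top y+\sigma R^2\le(\ell+c)^\top x^*+\sigma R^2\le OPT+2\sigma R^2.$$

*Step 4: Rounding.* Decompose each flow into polynomially many paths. Choose one path from each decomposition independently, with probability equal to its flow value. Let $Y^i$ count the arcs of its projection, and put $Y=g+\sum_iY^i$. By independence, the non-negativity of $Q$, and (2),

$$\begin{aligned}\mathbb E f(Y)&=f(y)+\sum_i\big(\mathbb E[Y^{i\top}QY^i]-y^{i\top}Qy^i\big)\\&\le f(y)+\sum_i\mathbb E[(w^\top Y^i)^2]\\&\le f(y)+2\sigma R\,w^\top y\ \le\ OPT+4\sigma R^2\ \le\ (1+\epsilon)\,OPT.\end{aligned}$$

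We try all $N^{O(1/\sigma)}$ combinations and keep the best. It describes an $s$–$t$ walk, and removing cycles does not increase $f$. The total running time is $N^{O(h+1/\sigma)}$, which proves the first claim.

It remains to make $h$ constant when $\mathcal C$ is not shattering. Fix $\xi>0$, and suppose that the rows of normalized members of $\mathcal C$ could $\xi$-shatter arbitrarily large sets. One of the finitely many intervals $[j\xi,(j+1)\xi]$ would then contain arbitrarily many thresholds of a single shattered set. The class would be shattering with $\alpha=j\xi$ and $\beta=(j+1)\xi$. Hence the size of such sets is bounded in terms of $\mathcal C$ and $\xi$.

Now choose the input precision $\eta=\sigma/4$. Let $Q^\circ\in\mathcal C$ agree with $Q$ up to a factor $1+\eta$, and define $W^\circ_{ab}=q^\circ_{ab}/(2w_aw_b)$ with the conventions of Step 1. This is a normalized member of $\mathcal C$, and $|2W^\circ_{ab}-W_{ab}|\le\eta$. By [2], a sample of size depending only on $\mathcal C$ and $\epsilon$ estimates all row expectations of $W^\circ$ within $\eta$. The same sample estimates those of $W$ within $4\eta=\sigma$. The algorithm enumerates samples, so it does not need to know $Q^\circ$. □

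This completes the proof of Theorem 2.1.

## 6. Examples and Extensions

### 6.1. Some Classes of Costs

**Example 6.1 (Distances).** Consider the class generated by metrics, so that $q_{ab}=\lambda_a\lambda_b\,d(a,b)$. Its members have zero diagonal and satisfy

$$q_{12}q_{34}\le4\max\{q_{13}q_{24},\ q_{14}q_{23}\}$$

for any four indices. To see this, assume by symmetry that $d(1,3)$ is the smallest of the four distances on the right. Then $d(1,2)\le2d(2,3)$ and $d(3,4)\le2d(1,4)$. The inequality survives rescaling and limits.

The class therefore omits $I_1$ and $M_2$. It is shattering, because any choice of distances in $\{1/2,1\}$ gives a metric. It lies on the third level.

**Example 6.2 (Convex costs and sums).** The non-negative positive semidefinite matrices omit $M_1$ and contain all $I_k$, so they lie on the second level.

If two closed classes omit $M_k$, their sums form a closed class that omits $M_{2k}$. Indeed, in any decomposition of $M_{2k}$, one summand is positive on $k$ of the pairs. Thus a convex term plus a distance term still admits an $O(n)$-approximation, although the objective need not be convex.

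**Example 6.3 (Planar distances).** Restrict Example 6.1 to shortest path metrics of connected undirected planar graphs. These graphs need not be related to $G$. We show that this class is not shattering, so it has a PTAS. We use the fact that the balls of a planar graph cannot cut out all subsets of a set of five vertices [8].

Suppose the class is shattering. After moving $\alpha$ and $\beta$ slightly towards each other, we may assume that $\alpha>0$ and that each pattern is realized by a normalized matrix $W_{ab}=\lambda_a\lambda_bd(a,b)$ rather than by a limit. Take the pattern whose $2^r$ rows are all 0–1 vectors of length $r$.

Let $\Lambda$ be the largest multiplier. The triangle inequality through an index with multiplier $\Lambda$ gives $\Lambda W_{ab}\le\lambda_a+\lambda_b$. So every 1 of the pattern lies in a row or column that is *heavy*, meaning that its multiplier is at least $\beta\Lambda/2$.

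Split the heavy indices into groups within which multipliers differ by a factor less than $\beta/\alpha$. The number of groups is independent of $r$. Within a group, the indices $b$ having a 0 against a given $a$ are closer to $a$ than those having a 1, so they are cut out by a ball. Hence no five rows, and no five columns, of one group show all 32 patterns.

If all columns are heavy, this bounds $r$. Otherwise, the $2^{r-1}$ rows with a 1 in some fixed non-heavy column are heavy, and one group contains a constant fraction of them. For large $r$, Sauer's lemma [20] gives 32 columns on which the rows of this group show every 0–1 vector. Five of these rows then show all 32 patterns, a contradiction.

**Example 6.4 (Fixed rank).** The non-negative matrices of rank at most $k$ omit matchings and identities. They are not shattering, because halfspaces in $\mathbb R^k$ have bounded VC-dimension. They lie on the fourth level, with no sign condition on a factorization.

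### 6.2. Other Combinatorial Problems

Let $\mathcal F\subseteq\{0,1\}^m$ be any non-empty feasible set whose members have at most $L$ ones. Suppose that it is accessible only through an oracle that minimizes non-negative linear functions.

**Theorem 6.5.** *Consider deterministic oracle-polynomial algorithms for minimizing $f$ over such sets $\mathcal F$, with $Q$ from a closed class $\mathcal C$. If $\mathcal C$ contains all $M_k$, no finite factor is achievable. Otherwise, the best factor is $\Theta(L)$ if $\mathcal C$ contains all $I_k$, and $\Theta(1)$ if it does not.*

*Proof.* The proof of Theorem 5.1 uses the graph only to minimize $(Rw+c)^\top x$, so it gives the upper bounds.

For the lower bounds, we use a standard hidden solution argument. Set $c=0$, divide the ground set into $L$ blocks, and let $T$ contain one uniformly random element from each block. We compare a family $\mathcal F_0$ with $\mathcal F_0\cup\{T\}$, letting the oracle answer from $\mathcal F_0$ whenever possible. For a query, let $\theta$ be its minimum over $\mathcal F_0$.

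If $\mathcal C$ contains all $M_k$, let $Q=M_L$. The blocks are its pairs, and $\mathcal F_0$ consists of the blocks. These cost 2, while $T$ costs 0. Each block has an element of weight at least $\theta/2$. So $T$ has weight below $\theta$ with probability at most $(L+1)2^{-L}$.

If $\mathcal C$ contains all $I_k$, assume that 4 divides $L$ and take blocks of size $4L$. Let $q_{ab}=1$ within each block, including the diagonal, and $q_{ab}=0$ otherwise. Let $\mathcal F_0$ consist of all sets of $L/4$ elements from a single block. These cost $L^2/16$, while $T$ costs $L$. Each block has fewer than $L/4$ elements of weight below $4\theta/L$. To have weight below $\theta$, the set $T$ must use more than $3L/4$ such elements. This has probability at most $2^L16^{-3L/4}=4^{-L}$.

In both cases, suppose the algorithm makes fewer than $2^L/(L+1)$ queries on $\mathcal F_0$. For some $T$, it receives the same answers on $\mathcal F_0\cup\{T\}$, and so it returns a member of $\mathcal F_0$. □

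The conditions for a finite factor and for a constant factor are also exact for the Quadratic Assignment Problem in Lawler's form [15], assuming P ≠ NP. The algorithms come from Theorem 6.5. For hardness, take the acyclic instances of Theorem 3.1 and subdivide parallel arcs, giving the new arcs multiplier zero. Paths then correspond to assignments of $V\setminus\{t\}$ to $V\setminus\{s\}$ that use only arcs and cost-free pairs $(v,v)$. Large linear costs exclude all other pairs.

### 6.3. Negative Quadratic Costs

We now allow negative entries in a closed class. To keep the objective non-negative, we assume that its members are *copositive*, that is, $x^\top Qx\ge0$ for all $x\ge0$. Feasible solutions are simple paths, and rounding preserves signs. Let $\kappa(\mathcal C)\in[1,\infty]$ be the least $\kappa\ge1$ such that

$$y^\top Qy\le\kappa\,x^\top Qx\qquad\text{for all }Q\in\mathcal C\text{ and }0\le y\le x,$$

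with $\kappa(\mathcal C)=\infty$ if there is none.

**Theorem 6.6.** *Let $\mathcal C$ be a closed class of copositive matrices, and assume P ≠ NP. Then QSPP($\mathcal C$) can be approximated within a constant factor if and only if $\mathcal C$ omits matchings and identities and $\kappa(\mathcal C)<\infty$. If some member has a negative entry, there is no PTAS.*

*Proof.* Suppose the three conditions hold, and write $\kappa=\kappa(\mathcal C)$. The entrywise absolute values $|Q|$ of members form a closed class. This class omits matchings and identities, since a copositive matrix with absolute value $M_k$ or $I_k$ is non-negative.

Let $x$ be the incidence vector of a set $S$ with $x^\top|Q|x>0$. Apply Lemma 4.3 to $|Q|$, and drop the indices with $u_a=0$. Put $W_{ab}=q_{ab}/(u_au_b)$, $p=u/u(S)$ and $\omega=p^\top Wp$. Then $|W_{ab}|\le1$ and $p^\top|W|p\ge1/\rho$.

Fix an index $a$. Let $y$ be the restriction of $p$ to $\{b:W_{ab}<0\}$, and let $\tau_a=-(Wy)_a\ge0$. Copositivity, applied to $\tau_ae_a+y$, gives $0\le\tau_a^2-2\tau_a^2+y^\top Wy$. Hence $\tau_a^2\le\kappa\omega$. As $\omega\le1$, we obtain

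$$\frac1\rho\le p^\top|W|p=\omega+2\sum_ap_a\tau_a\le3\sqrt{\kappa\omega}.$$

With $\nu=1/(9\kappa\rho^2)$, it follows that

$$x^\top|Q|x\ \ge\ x^\top Qx\ =\ \omega\,u(S)^2\ \ge\ \nu\,x^\top|Q|x.$$

For inputs of precision $\eta\le\nu/2$, the comparison holds with $\nu/4$ in place of $\nu$. Running the algorithm of Theorem 5.1 on $|Q|$ therefore gives a constant factor.

Conversely, Theorem 3.1 shows that matchings and identities must be omitted. Suppose that $y^\top Qy>r\,x^\top Qx$ for some $Q\in\mathcal C$, $0\le y\le x$ and $r\ge1$. We show that the factor $r$ is impossible.

Deciding whether a directed graph has node-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths is NP-complete [11]. Given such an instance, add new nodes $s,t$ and arcs $(s_1,t)$ and $(t_2,t)$. Add a chain from $s$ to $s_1$ with one arc of each type $i$, with multiplier $y_i$. Add a similar chain from $t_1$ to $s_2$ with multipliers $x_i-y_i$. All other multipliers and all linear costs are zero.

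A simple $s$–$t$ path costs $x^\top Qx$ if it uses the second chain, and $y^\top Qy$ otherwise. It can use that chain exactly when the disjoint paths exist, so an $r$-approximation decides the instance. The non-zero costs are fixed numbers and can be rounded up to rationals without losing the strict inequality.

If $\kappa(\mathcal C)=\infty$, this excludes every constant factor. If $q_{ab}<0$ for some member, take $y=e_a$ and $x=e_a+\tau e_b$ with small $\tau>0$. This excludes some factor $r>1$. □

## 7. Conclusion

Under P ≠ NP and ETH, we determined which closed classes of non-negative cost matrices allow the QSPP to be approximated at all, within a constant factor, or arbitrarily well. The three obstacles are matchings, identities and shattering. Convexity helps because it excludes the first, and it does not give a constant factor because it allows the second.

We have not determined the best factor for each individual class on the second level. In the oracle model it is always linear in the solution size, but algorithms that use the graph can do better [16]. The classification also does not cover restrictions that tie $Q$ to the graph, such as interactions between adjacent arcs only. Finally, our exponents depend on the class and are large. It would be useful to know whether a few majorants of the form (5) already provide good initial solutions for Branch-and-Bound.
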